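\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pval}{\textnormal{\textsc{pval}}}
\renewcommand{\labelenumi}{\alph{enumi})}
\title{\textbf{A Conditional Hsu Inequality and Data-Dependent Finite-Sample Bounds for the Multivariate Behrens--Fisher Distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two independent $p$-variate normal samples with arbitrary positive definite covariance matrices, and let the smaller sample size $N$ exceed $p$. Approximate tests of equal means may violate their level, whereas a test based on a fixed worst-case bound may lose nearly all its power. In this article we construct a critical value for the Behrens--Fisher statistic, depending only on the generalized eigenvalues of the two sample covariance matrices, whose Type I error always lies between $\alpha-C[p/\{N(N-p)\}]^{1/2}$ and $\alpha$. Here $C$ is an absolute constant. The test is thus valid in finite samples, and asymptotically exact as $N-p\to\infty$, uniformly in the dimension and the covariances. It is nonrandomized and affine invariant, and it rejects whenever the F-Bound test of Qiu and Zhang does. The last property rests on a second result: for every $p<N$, the conservative bound of Hsu, and its multivariate form, hold conditionally on the sums of squares and products about the true mean.

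\noindent\textbf{Keywords}: Behrens--Fisher problem; Conditional inference; Eigenvalue interlacing; Stochastic bound; Type I error.
\end{abstract}

\section{Introduction}

The Behrens--Fisher problem asks for a test of equal means in two normal populations whose variances are unknown and possibly different. With samples of sizes $m$ and $n$, the usual statistic is $T=(S_1^2/m+S_2^2/n)^{-1/2}(\overline X-\overline Y)$, and its null distribution depends on the variance ratio. The exact test of \citet{scheffe} avoids this dependence by pairing the observations arbitrarily, and exact nonrandomized tests based on the sufficient statistics are necessarily irregular \citep{linnik}.

In practice one therefore either approximates the null distribution, following \citet{welch}, or bounds it. \citet{hsu} and \citet{mickey} proved that it is conservative to refer $|T|$ to the $t$-distribution with $\min\{m,n\}-1$ degrees of freedom. Recently, \citet{wangliu} studied the optimality of this rule within a class of inferential models, and \citet{taraldsen} proved that Fisher's fiducial interval is also conservative.

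The same two routes have been taken for $p$-variate data. Approximations include those of \citet{james}, \citet{yao}, \citet{johansen} and \citet{ky}. Hsu's bound was extended by \citet{eo} to $p=2$ with proportional covariances, and conjectured for larger $p$. \citet{qz} took up this conjecture, proposed the corresponding F-Bound test, and left general covariances open. In their small-sample simulations the approximate tests exceed the nominal level, and the F-Bound test is conservative. As we shall see, both defects become extreme when $p$ grows. Tests designed for large $p$, such as those of \citet{cq} and \citet{wx}, give up affine invariance and are justified asymptotically.

In this article we show that level control and accuracy can be had together. Let $N=\min\{m,n\}>p$. We construct a $p$-value for the Behrens--Fisher statistic such that, under the null hypothesis and for all positive definite covariance matrices,
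\begin{equation}\label{eq:intro}
\alpha-C\left\{\frac{p}{N(N-p)}\right\}^{1/2}\le\pr(\pval\le\alpha)\le\alpha ,
\end{equation}
where $C$ is an absolute constant. The gap is $O(N^{-1})$ for fixed $p$ and $O(N^{-1/2})$ for $p\le N/2$, and it vanishes whenever $N-p\to\infty$. The new $p$-value never exceeds that of the F-Bound test, and it equals Hsu's when $p=1$. When $p^{1/2}/(N-p)$ is small, the test is also nearly as powerful as the one that knows the true null distribution of the statistic, in the sense of Theorem \ref{thm:oracle}.

The construction conditions on the sums of squares and products about the common mean. The conditional distribution depends on $p$ eigenvalues, which are unknown because the mean is. However, they interlace with observable eigenvalues, and so they lie in a known box with probability one. Conditioning of this kind goes back to \citet{bartlett} and underlies rotation tests \citep{langsrud}, and maximizing a $p$-value over a confidence set is the device of \citet{bb}. The main work lies in two inequalities. One says that the conditional distribution barely changes across the box. The other says that every conditional distribution obeys the Hotelling bound with $N-1$ degrees of freedom. To our knowledge, the latter is new even for $p=1$.

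Section \ref{sec:problem} sets up the problem, and Section \ref{sec:main} contains the main results. Section \ref{sec:compare} compares the new test with two existing ones, and Section \ref{sec:disc} discusses its scope. Three lemmas are proved in the appendix.

\section{Multivariate Behrens--Fisher Problem}\label{sec:problem}

Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be independent samples from $N(\mu_1,\Sigma_1)$ and $N(\mu_2,\Sigma_2)$ on $\mathbb R^p$. We test $H_0:\mu_1=\mu_2$. Write
\[
n_1=m,\quad n_2=n,\quad \nu_j=n_j-1,\quad N=\min\{m,n\},\quad \nu=N-1,\quad
\varepsilon=\left\{\frac{p}{N(N-p)}\right\}^{1/2}.
\]
Throughout, $1\le p<N$, the matrices $\Sigma_1,\Sigma_2$ are positive definite and otherwise arbitrary, $0<\alpha<1$, and $t>0$. The letter $C$ denotes an absolute constant that may change from line to line. With $S_j$ the unbiased sample covariance matrices and $V_j=S_j/n_j$, the statistic is
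\[
T^2=(\overline X-\overline Y)^\T(V_1+V_2)^{-1}(\overline X-\overline Y).
\]

Let $T^2_{q,f}$ denote Hotelling's variable $f\chi^2_q/\chi^2_{f-q+1}$. Here and below, chi-squared variables in one expression are independent. Let $H$ be the distribution function of $T^2_{p,\nu}$, so that
\[
H(t)=F_{p,N-p}\left(\frac{N-p}{p(N-1)}\,t\right)
\]
in terms of the $F$-distribution. The F-Bound test has $p$-value $1-H(T^2)$. It relies on the inequality
\begin{equation}\label{eq:hsu}
\pr(T^2\le t)\ge H(t)\quad\text{under }H_0 .
\end{equation}
For proportional covariances, \citet{qz} derive (\ref{eq:hsu}) from their Lemma 2, which asserts that $\pr[Z^\T\{\lambda M_1+(1-\lambda)M_2\}^{-1}Z\le t]$ is concave in $\lambda$ for $Z\sim N(0,I_p)$. That lemma fails for $p\ge3$. With $M_1=2I_p$ and $M_2=I_p$ the function is $\pr\{\chi^2_p\le(1+\lambda)t\}$, which is strictly convex on $[0,1]$ if $2t<p-2$. We do not use their results; (\ref{eq:hsu}) will follow from Theorem \ref{thm:hsu}.

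By the \emph{roots} of a pair $(P_1,P_2)$ of positive semidefinite matrices with nonsingular sum, we mean the eigenvalues of $(P_1+P_2)^{-1}P_1$ in decreasing order. Let $a=(a_1,\ldots,a_p)$ be the roots of $(V_1,V_2)$. Put $a_0=1$, $a_{p+1}=0$ and $a^+=(a_0,a_1,\ldots,a_{p+1})$.

Under $H_0$, let $\mu$ be the common mean. Let $D_1$ be the matrix with rows $(X_i-\mu)^\T/(n_1\nu_1)^{1/2}$, and $D_2$ the matrix with rows $(\mu-Y_i)^\T/(n_2\nu_2)^{1/2}$. Then
\begin{equation}\label{eq:U}
U_j:=D_j^\T D_j=V_j+z_jz_j^\T,\qquad z_1=\frac{\overline X-\mu}{\nu_1^{1/2}},\quad z_2=\frac{\mu-\overline Y}{\nu_2^{1/2}}.
\end{equation}
Let $b=(b_1,\ldots,b_p)$ be the roots of $(U_1,U_2)$. Thus $a$ is observed and $b$ is not.

We next define the reference distributions. Let $\eta_1,\eta_2$ be independent and uniform on the unit spheres of $\mathbb R^{n_1},\mathbb R^{n_2}$, and let $\omega=(\nu_1^{1/2},\nu_2^{1/2})^\T$. For $x\in[0,1]^q$ with $1\le q<N$, put
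\begin{equation}\label{eq:Q}
v_i=\begin{pmatrix}x_i^{1/2}\eta_{1i}\\(1-x_i)^{1/2}\eta_{2i}\end{pmatrix},\qquad
Q(x)=\omega^\T\Big(I_2-\sum_{i=1}^qv_iv_i^\T\Big)^{-1}\omega-\nu_1-\nu_2 ,
\end{equation}
and let $G(t;x)=\pr\{Q(x)\le t\}$. If $\zeta_1,\zeta_2\in\mathbb R^q$ are the columns of the matrix with rows $v_i^\T$, the Woodbury identity gives
\begin{equation}\label{eq:Q2}
Q(x)=\delta^\T(I_q-\zeta_1\zeta_1^\T-\zeta_2\zeta_2^\T)^{-1}\delta,\qquad \delta=\nu_1^{1/2}\zeta_1+\nu_2^{1/2}\zeta_2 .
\end{equation}
The inverted matrices are positive definite almost surely, because $\sum_{i\le q}\eta_{ji}^2<1$. The $2q$ coordinates in (\ref{eq:Q}) have a joint density, and $Q(x)$ is strictly increasing along almost every ray in these coordinates. Hence $Q(x)$ has no atoms, and $G$ is continuous in $(t,x)$.

\section{Main Results}\label{sec:main}

We begin with three lemmas, all proved in the appendix. The first identifies the conditional null distribution and locates its parameter.

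\begin{lem}\label{lem:cond}
Under $H_0$, the following hold almost surely.
\begin{enumerate}
\item $\pr(T^2\le t\mid U_1,U_2)=G(t;b)$.
\item $a_{i+1}\le b_i\le a_{i-1}$ for $i=1,\ldots,p$.
\item If $p\le N-3$, then $G(t;a^+)\le G(t;b)$ for all $t$.
\end{enumerate}
\end{lem}

The second is a form of Hsu's inequality for two spheres of fixed radii.

\begin{lem}\label{lem:scalar}
Let $k_1,k_2\ge k\ge1$ be integers, and let $0\le g_j\le k_j/k$ and $r_j\ge0$. Let $\xi_1,\xi_2$ be independent, with $\xi_j$ a coordinate of a uniform unit vector in $\mathbb R^{k_j+1}$. Then
\[
\pr\Big[\big\{(g_1r_1)^{1/2}\xi_1+(g_2r_2)^{1/2}\xi_2\big\}^2>t\big\{r_1(1-\xi_1^2)+r_2(1-\xi_2^2)\big\}\Big]\le\pr(\chi^2_1>t\chi^2_k).
\]
\end{lem}

The third bounds the effect of moving or adding roots. Put $\phi(s)=\arccos s^{1/2}$.

\begin{lem}\label{lem:lip}
Let $x,x'\in[0,1]^p$.
\begin{enumerate}
\item If $p\le N-5$, then $|G(t;x)-G(t;x')|\le C\varepsilon\sum_{i=1}^p|\phi(x_i)-\phi(x_i')|$.
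\item If $p\le N-3$, then $G(t;x)-G\{t;(1,x,0)\}\le C\{p^{-1}+(N-p)^{-1}\}^{1/2}$.
\end{enumerate}
\end{lem}

Our first theorem is the conditional Hsu inequality. Its proof adds one coordinate at a time, as in the step-down method of \citet{roy}.

\begin{thm}\label{thm:hsu}
For $p<N$ and all $t$, $\min_{x\in[0,1]^p}G(t;x)=H(t)$. In particular, under $H_0$ and for all positive definite $\Sigma_1,\Sigma_2$,
\[
\pr(T^2\le t\mid U_1,U_2)\ge H(t)\quad\text{almost surely}.
\]
\end{thm}

\begin{proof}
Let $Q_l=Q(x_1,\ldots,x_l)$ and $Q_0=0$. Fix $l\le p$, and condition on the first $l-1$ coordinates of $\eta_1$ and $\eta_2$. Put $\rho_j=1-\sum_{i<l}\eta_{ji}^2$. Then $\eta_{jl}=\rho_j^{1/2}\xi_j$, where the $\xi_j$ are as in Lemma \ref{lem:scalar} with $k_j=n_j-l$. Let $k=N-l$.

Set $M=I_2-\sum_{i<l}v_iv_i^\T$ and $c=M^{-1}\omega$. The vector $w_i=((1-x_i)^{1/2}\eta_{1i},-x_i^{1/2}\eta_{2i})^\T$ satisfies $v_iv_i^\T+w_iw_i^\T=\diag(\eta_{1i}^2,\eta_{2i}^2)$. Hence $M-\diag(\rho_1,\rho_2)$ is positive semidefinite, and
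\[
v_l^\T M^{-1}v_l\le x_l\xi_1^2+(1-x_l)\xi_2^2 .
\]
The Sherman--Morrison formula gives $Q_l-Q_{l-1}=(c^\T v_l)^2/(1-v_l^\T M^{-1}v_l)$. Absorbing the sign of $c_j$ into the symmetric variable $\xi_j$, we obtain
\begin{equation}\label{eq:step}
\frac{\nu+Q_l}{\nu+Q_{l-1}}\le1+\frac{\big[(g_1x_l)^{1/2}\xi_1+\{g_2(1-x_l)\}^{1/2}\xi_2\big]^2}{x_l(1-\xi_1^2)+(1-x_l)(1-\xi_2^2)},\qquad g_j=\frac{\rho_jc_j^2}{\nu+Q_{l-1}}.
\end{equation}

We check that $g_j\le k_j/k$. The matrix $M'=M-\diag(\rho_1,0)$ is positive semidefinite, with $M'_{22}\le1$ and $(M'c)_2=\nu_2^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\nu_2\le M'_{22}\,c^\T M'c\le c^\T Mc-\rho_1c_1^2=Q_{l-1}+\nu_1+\nu_2-\rho_1c_1^2 .
\]
Therefore $g_1\le(\nu_1+Q_{l-1})/(\nu+Q_{l-1})\le\nu_1/\nu\le k_1/k$. The same argument applies to $g_2$.

By Lemma \ref{lem:scalar}, the left side of (\ref{eq:step}) is stochastically at most $1+\chi^2_1/\chi^2_{N-l}$, whatever the earlier coordinates are. Conditioning successively for $l=p,\ldots,1$ shows that $1+Q_p/\nu$ is stochastically at most a product of $p$ independent such factors. Their reciprocals are $\mathrm{Beta}\{(N-l)/2,1/2\}$ variables, whose product is $\mathrm{Beta}\{(N-p)/2,p/2\}$. Thus $Q_p$ is stochastically at most $\nu\chi^2_p/\chi^2_{N-p}$, which means $G(t;x)\ge H(t)$.

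By (\ref{eq:Q}), equality holds at $x=(1,\ldots,1)$ if $m\le n$, and at $x=(0,\ldots,0)$ otherwise. The last assertion follows from Lemma \ref{lem:cond}a).
\end{proof}

Theorem \ref{thm:hsu} shows that the F-Bound test guards against every $x$ in the cube $[0,1]^p$. By Lemma \ref{lem:cond}b), the data allow a smaller set.

\begin{defn}
The \emph{interlacing box} is
\[
\mathcal B(a)=\{x:\ x_1\ge\cdots\ge x_p,\ \ a_{i+1}\le x_i\le a_{i-1}\text{ for }i=1,\ldots,p\}.
\]
The \emph{interlacing bounds} and the associated $p$-value are
\[
\underline G(t)=\min_{x\in\mathcal B(a)}G(t;x),\qquad \overline G(t)=\max_{x\in\mathcal B(a)}G(t;x),\qquad \pval=1-\underline G(T^2).
\]
The \emph{interlacing test} rejects $H_0$ when $\pval\le\alpha$.
\end{defn}

The test depends only on $(T^2,a)$. It is therefore affine invariant and does not depend on the order of the observations. The next theorem is the main result.

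\begin{thm}\label{thm:main}
Let $p<N$, and let $\Sigma_1,\Sigma_2$ be positive definite.
\begin{enumerate}
\item For all $t$, $H(t)\le\underline G(t)\le\overline G(t)\le\underline G(t)+C\varepsilon$. Under $H_0$, almost surely,
\[
\underline G(t)\le\pr(T^2\le t\mid U_1,U_2)\le\overline G(t).
\]
\item Under $H_0$, $\alpha-C\varepsilon\le\pr(\pval\le\alpha)\le\alpha$.
\item The interlacing test rejects whenever the F-Bound test does, and the supremum of its Type I error over $\Sigma_1,\Sigma_2$ equals $\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{thm:hsu} gives $H\le\underline G$. Lemma \ref{lem:cond} gives $b\in\mathcal B(a)$, and hence the display in a). For $x,x'\in\mathcal B(a)$,
\[
\sum_{i=1}^p|\phi(x_i)-\phi(x_i')|\le\sum_{i=1}^p\{\phi(a_{i+1})-\phi(a_{i-1})\}\le\pi ,
\]
since the second sum telescopes. If $N-p\ge5$, Lemma \ref{lem:lip}a) now gives $\overline G-\underline G\le C\varepsilon$. If $N-p\le4$, then $\varepsilon^2\ge1/20$ and this inequality is trivial.

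By Lemma \ref{lem:cond}a) and the continuity of $G$, the variable $P=1-G(T^2;b)$ is uniform on $(0,1)$ under $H_0$. By a), $P\le\pval\le P+C\varepsilon$, which proves b).

Finally, $H\le\underline G$ gives $\pval\le1-H(T^2)$. Suppose that $m\le n$, and let $\Sigma_2\to0$ with $\Sigma_1$ fixed. The null distribution function of $T^2$ tends to $H$, so the Type I error of the F-Bound test tends to $\alpha$. Together with b), this proves c).
\end{proof}

Let $c_\alpha(a)=\min\{t:\underline G(t)\ge1-\alpha\}$. Since $a$ does not involve the sample means, the test can be inverted. The ellipsoid
\[
\{\theta:(\overline X-\overline Y-\theta)^\T(V_1+V_2)^{-1}(\overline X-\overline Y-\theta)<c_\alpha(a)\}
\]
covers $\mu_1-\mu_2$ with probability between $1-\alpha$ and $1-\alpha+C\varepsilon$.

We turn to power. Let $F_0$ be the unconditional null distribution function of $T^2$ at the true covariance matrices. An oracle that knew $F_0$ would use the exact $p$-value $1-F_0(T^2)$.

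\begin{thm}\label{thm:oracle}
For $p<N$, all $\mu_1,\mu_2$, all positive definite $\Sigma_1,\Sigma_2$ and all $t$,
\begin{equation}\label{eq:mse}
E\{\underline G(t)-F_0(t)\}^2\le\frac{Cp}{(N-p)^2}.
\end{equation}
Consequently, for $0<s<\alpha$,
\[
\pr(\pval\le\alpha)\ge\pr\{1-F_0(T^2)\le\alpha-s\}-\frac{Cp}{s^2(N-p)^2}.
\]
\end{thm}

\begin{proof}
The distribution of $a$ does not depend on the means. To prove (\ref{eq:mse}) we may therefore assume $H_0$. We may also assume $N-p\ge5$ and, by affine invariance, $\Sigma_1/m+\Sigma_2/n=I_p$. Since $EG(t;b)=F_0(t)$ and $|\underline G(t)-G(t;b)|\le C\varepsilon$, it suffices to bound the variance of $G(t;b)$.

Stack $D_1$ and $D_2$ into one matrix $D$. Its rows are independent normal vectors with covariance at most $I_p/\nu$. Almost surely the $b_i$ are distinct and lie in $(0,1)$. Put $\phi_i=\phi(b_i)$, and choose $W=(w_1,\ldots,w_p)$ with $W^\T(U_1+U_2)W=I_p$ and $W^\T U_1W=\diag(b)$. Then $\phi_i$ is the value of $\arctan(|D_2w|/|D_1w|)$ at its stationary point $w_i$. Hence
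\[
\nabla_D\phi_i=o_iw_i^\T,\qquad o_i=\begin{pmatrix}-\tan\phi_i\,D_1w_i\\ \cot\phi_i\,D_2w_i\end{pmatrix},
\]
and the vectors $o_i$ are orthonormal.

By Lemma \ref{lem:lip}a), $G(t;\cdot)$, as a function of the angles, is a uniform limit of smooth functions $g$ whose partial derivatives are bounded by $C\varepsilon$. For each such $g$,
\[
\|\nabla_Dg(\phi_1,\ldots,\phi_p)\|_F^2\le C\varepsilon^2\sum_i|w_i|^2=C\varepsilon^2\,\tr(U_1+U_2)^{-1}.
\]
As a function of $D$, $g$ is continuous and piecewise smooth on almost every line parallel to a coordinate axis. The Gaussian Poincar\'e inequality therefore applies, and in the limit it gives
\[
\mathrm{var}\,G(t;b)\le\frac{C\varepsilon^2}{\nu}E\,\tr(V_1+V_2)^{-1}=\frac{C\varepsilon^2}{\nu}ET^2\le\frac{C\varepsilon^2p}{N-p-2}.
\]
Here we used (\ref{eq:U}) in the first step and Theorem \ref{thm:hsu} in the last. As $\varepsilon^2\{1+p/(N-p)\}=p/(N-p)^2$, we obtain (\ref{eq:mse}).

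Now let the means be arbitrary, and let $t_s=\min\{t:F_0(t)\ge1-\alpha+s\}$. The oracle rejects at level $\alpha-s$ exactly when $T^2\ge t_s$. In that case the interlacing test rejects too, unless $\underline G(t_s)<1-\alpha$. By (\ref{eq:mse}) and Markov's inequality, this exception has probability at most $Cp/\{s^2(N-p)^2\}$.
\end{proof}

Computing $\underline G$ requires a minimization over $p$ variables. When $p$ is large, it can be replaced at little cost by one evaluation of $G$, obtained by adjoining the roots $1$ and $0$. Each draw from (\ref{eq:Q}) takes $O(p)$ operations.

\begin{thm}\label{thm:plus}
Let $p\le N-3$, and put $\pval^+=1-\max\{H(T^2),G(T^2;a^+)\}$. Under $H_0$, for all positive definite $\Sigma_1,\Sigma_2$,
\[
\alpha-C\{p^{-1}+(N-p)^{-1}\}^{1/2}\le\pr(\pval^+\le\alpha)\le\alpha .
\]
\end{thm}

\begin{proof}
Let $P$ be the uniform variable in the proof of Theorem \ref{thm:main}. Theorem \ref{thm:hsu} and Lemma \ref{lem:cond}c) give $P\le\pval^+$. In the other direction,
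\[
\pval^+-P\le\{G(T^2;b)-G(T^2;a)\}+\{G(T^2;a)-G(T^2;a^+)\}.
\]
Both $a$ and $b$ lie in $\mathcal B(a)$, so the first term is at most $C\varepsilon\le C(N-p)^{-1/2}$. The second is bounded by Lemma \ref{lem:lip}b).
\end{proof}

\section{Comparison Study}\label{sec:compare}

In this section we compare the interlacing test analytically with the F-Bound test and with the test of \citet{ky}. The latter refers $T^2$ to the distribution of $T^2_{p,f}$, where
\[
\frac{p(p+1)}{f}=\frac{\sum_ia_i^2+(\sum_ia_i)^2}{\nu_1}+\frac{\sum_i(1-a_i)^2+\{\sum_i(1-a_i)\}^2}{\nu_2}.
\]
We take $m=n=N\to\infty$ and $p\le N/2$, with $\alpha$ fixed. In this range, the Type I error of the interlacing test lies in $[\alpha-CN^{-1/2},\alpha]$ for all covariances.

\begin{prop}\label{prop:compare}
Let $m=n=N\to\infty$ and $p\le N/2$, with $\alpha$ fixed.
\begin{enumerate}
\item If $p/N^{4/5}\to\infty$, the supremum over $\Sigma_1,\Sigma_2$ of the Type I error of the Krishnamoorthy--Yu test tends to one.
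\item Suppose that $p/N^{2/3}\to\infty$ and $\Sigma_1=\Sigma_2=\Sigma$. Put $\Delta=(N/2)(\mu_1-\mu_2)^\T\Sigma^{-1}(\mu_1-\mu_2)$. If $\Delta=o(p^2/N)$, the rejection probability of the F-Bound test tends to zero. If in addition $\Delta/p^{1/2}\to\infty$, that of the interlacing test tends to one.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\gamma(s)=1/(1-s)$. Uniformly for $1\le q\le f/2+1$ and large $f$, the variable $T^2_{q,f}$ has mean $q\gamma(q/f)+O(1)$ and variance $O(q)$. Each fixed quantile is therefore $q\gamma(q/f)+O(q^{1/2})$.

For a), put $p_1=\lfloor p/3\rfloor$, $p_2=p-p_1$ and $\pi_j=p_j/p$. For fixed $N$, let $\Sigma_1\to\diag(I_{p_1},0)$ and $\Sigma_2\to\diag(0,I_{p_2})$. In the limit, $p_1$ of the $a_i$ equal one and the others vanish, and $T^2$ is the sum of independent variables $T^2_{p_1,\nu}$ and $T^2_{p_2,\nu}$. This sum has no atoms, so it suffices to study the rejection probability in the limit. There $f\ge\nu$ and $p/f=\sum_j\pi_jp_j/\nu+O(\nu^{-1})$. Hence $T^2$ minus its critical value equals
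\[
p\Big\{\sum_j\pi_j\gamma(p_j/\nu)-\gamma\Big(\sum_j\pi_jp_j/\nu\Big)\Big\}+O_P(p^{1/2}).
\]
Since $\gamma''\ge2$, the first term is at least $p\pi_1\pi_2(p_2-p_1)^2/\nu^2$. This is of order $p^3/N^2$, which dominates $p^{1/2}$.

For b), $T^2$ is distributed as $2\nu\chi^2_p(\Delta)/\chi^2_{2\nu-p+1}$, where $\Delta$ is the noncentrality parameter. Thus
\[
T^2=(p+\Delta)\gamma\{p/(2\nu)\}+O_P(p^{1/2}).
\]
The F-Bound critical value is $p\gamma(p/\nu)+O(p^{1/2})$, and $p\gamma(p/\nu)-p\gamma\{p/(2\nu)\}\ge p^2/(2\nu)$ dominates both $\Delta$ and $p^{1/2}$. This proves the first claim. If $\Delta/p^{1/2}\to\infty$, the oracle test at level $\alpha/2$ has power tending to one, and Theorem \ref{thm:oracle} gives the second.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

For two normal samples with $p<\min\{m,n\}$, we have enclosed the conditional null distribution of the Behrens--Fisher statistic between two observable bounds. Their distance is at most $C\varepsilon$, whatever the covariance matrices. The resulting test controls the Type I error, is at least as powerful as the F-Bound test at every alternative, and is uniformly asymptotically exact as $N-p\to\infty$. For $p=1$ the interlacing box is $[0,1]$, and Theorem \ref{thm:hsu} returns Hsu's test. In higher dimensions the angular $\ell_1$-diameter of the cube grows like $p$, while that of the box stays at most $\pi$. This accounts for the gain.

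Lemma \ref{lem:cond} uses normality only through the nonsingularity of $U_1,U_2$ and the invariance of the law of $(D_1,D_2)$ under separate rotations on the left. Theorem \ref{thm:hsu}, parts a) and b) of Theorem \ref{thm:main}, and Theorem \ref{thm:plus} therefore hold for all laws with these two properties.

Some limitations remain. The constant $C$ is not needed to carry out the test, but we have not evaluated it and we report no simulations, so the gain in very small samples is not quantified. Theorem \ref{thm:oracle} compares critical values for $T^2$ and makes no claim about other statistics. We have also not treated the bound with $m+n-2$ degrees of freedom in the conjecture of \citet{eo}, which plays no role in level control.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:cond}}

\begin{proof}
Let $B_j$ be fixed $n_j\times q$ matrices, $q<N$, such that $(B_1^\T B_1,B_2^\T B_2)$ has nonsingular sum and roots $x$. We claim that
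\begin{equation}\label{eq:sup}
\sup_{w\ne0}\frac{\big(\sum_j\nu_j^{1/2}\eta_j^\T B_jw\big)^2}{\sum_j\{|B_jw|^2-(\eta_j^\T B_jw)^2\}}\overset{d}{=}Q(x).
\end{equation}
The left side is unchanged if both $B_j$ are multiplied on the right by one nonsingular matrix. Its law is unchanged if each is multiplied on the left by an orthogonal matrix. These operations reduce $B_1$ and $B_2$ to $\diag(x)^{1/2}$ and $\{I_q-\diag(x)\}^{1/2}$, followed by rows of zeros. In that case the supremum is (\ref{eq:Q2}), which proves the claim.

The statistic $T^2$ is the supremum in (\ref{eq:sup}) with $B_j=D_j$ and with $\eta_j$ replaced by $n_j^{-1/2}(1,\ldots,1)^\T$. Multiply $D_1,D_2$ on the left by independent Haar orthogonal matrices. This preserves their joint law, fixes $U_1,U_2$, and has the same effect as making the two unit vectors independent and uniform. Part a) follows.

By the Courant--Fischer theorem, the $a_i$ and the $b_i$ are the minimax values of
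\[
R_V(w)=\frac{w^\T V_1w}{w^\T(V_1+V_2)w}\quad\text{and}\quad R_U(w)=\frac{w^\T U_1w}{w^\T(U_1+U_2)w}.
\]
By (\ref{eq:U}), $R_U\le R_V$ on $z_1^\perp$ and $R_U\ge R_V$ on $z_2^\perp$. Intersecting an $i$-dimensional subspace on which $R_U\ge b_i$ with $z_1^\perp$ gives $a_{i-1}\ge b_i$ for $i\ge2$. Intersecting an $(i+1)$-dimensional subspace on which $R_V\ge a_{i+1}$ with $z_2^\perp$ gives $b_i\ge a_{i+1}$ for $i<p$. The two remaining inequalities in b) are trivial.

For c), fix the data. Choose $B_1,B_2$ with $p+2$ columns such that $B_1^\T B_1=\diag(1,V_1,0)$ and $B_2^\T B_2=\diag(0,V_2,1)$. These have roots $a^+$. With $M=(z_1,I_p,z_2)^\T$ we have $(B_jM)^\T B_jM=U_j$. Restricting the supremum in (\ref{eq:sup}) to the range of $M$ shows that $Q(b)$ is stochastically at most $Q(a^+)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:scalar}}

\begin{proof}
Write $h(r)$ for the left side and $h_0$ for the right side. By Fatou's lemma, the left side is lower semicontinuous in $(r,g)$. It therefore suffices to prove $h(r)\le h_0$ for $g_1,g_2>0$ and almost every $r$.

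Let $\mathcal L$ be the class of finite functions of $\theta=(\theta_1,\theta_2)\in(0,\infty)^2$ that are Laplace transforms of positive measures on $[0,\infty)^2$. By Tonelli's theorem, an integral of members of $\mathcal L$ against a positive measure is in $\mathcal L$ whenever it is finite.

Let $R_j$ be the squared length of a $N\{0,(2\theta_j)^{-1}I_{k_j+1}\}$ vector, independently for $j=1,2$. Then $R_j$ is a gamma variable with shape $(k_j+1)/2$ and rate $\theta_j$. Put $\Theta=\prod_j\theta_j^{-(k_j+1)/2}$. The function $\Theta\{h_0-Eh(R)\}$ is the Laplace transform of
\[
\{h_0-h(r)\}\prod_j\frac{r_j^{(k_j-1)/2}}{\Gamma\{(k_j+1)/2\}}.
\]
By the uniqueness of Laplace transforms, it is enough to show that it belongs to $\mathcal L$.

Let $\ell=g_1\theta_2+g_2\theta_1$. The direction of each normal vector is uniform and independent of its length, so
\[
Eh(R)=\pr\{\chi_1^2>t(\theta_2\chi^2_{k_1}+\theta_1\chi^2_{k_2})/\ell\}.
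\]
We use the formula $\pr(\chi^2_1>y)=(2/\pi)\int_0^{\pi/2}\exp\{-y/(2\sin^2\varphi)\}\,d\varphi$ of \citet{craig}. With $s=t/\sin^2\varphi$, it gives
\[
h_0-Eh(R)=\frac2\pi\int_0^{\pi/2}\{(1+s)^{-k/2}-L_s\}\,d\varphi,\qquad
L_s=\Big(\frac{\ell}{\ell+s\theta_2}\Big)^{k_1/2}\Big(\frac{\ell}{\ell+s\theta_1}\Big)^{k_2/2}.
\]
Put $A=\theta_2/(\ell+s\theta_2)$ and $B=\theta_1/(\ell+s\theta_1)$. We have $L_0=1$ and
\[
-\frac{\partial}{\partial s}\{(1+s)^{k/2}L_s\}=\tfrac12(1+s)^{k/2}L_sJ_s,\qquad J_s=k_1A+k_2B-\frac{k}{1+s}.
\]
Integrating from $0$ to $s$, we see that it suffices to prove $\Theta L_sJ_s\in\mathcal L$ for every $s>0$.

Clearing denominators verifies the identity
\[
1=(g_1+s)A+(g_2+s)B-s(g_1+g_2+s)AB .
\]
Substituting it in the constant term of $J_s$ gives
\[
J_s=\Big\{k_1-\frac{k(g_1+s)}{1+s}\Big\}A+\Big\{k_2-\frac{k(g_2+s)}{1+s}\Big\}B+\frac{ks(g_1+g_2+s)}{1+s}AB .
\]
All three coefficients are nonnegative, because $kg_j\le k_j$ and $k\le k_j$. It remains to show that $\Theta L_sA^iB^j\in\mathcal L$ for $i,j\in\{0,1\}$.

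With $c=(k_1+k_2)/2$,
\[
\Theta L_sA^iB^j=\ell^{\,c}\Big\{\theta_1^{\,j-(k_1+1)/2}(\ell+s\theta_1)^{-j-k_2/2}\Big\}\Big\{\theta_2^{\,i-(k_2+1)/2}(\ell+s\theta_2)^{-i-k_1/2}\Big\}.
\]
Within each pair of braces the exponents are nonpositive and sum to $-c-1/2$. For $y,z>0$ we have the beta integral
\[
y^{-d}z^{-d'}=E\{Wy+(1-W)z\}^{-d-d'},\qquad W\sim\mathrm{Beta}(d,d'),
\]
with $W=0$ if $d=0$. Hence $\Theta L_sA^iB^j$ is a mixture, with weights free of $\theta$, of functions
\[
\ell^{\,c}(\beta_1\theta_1+\beta_1'\ell)^{-c-1/2}(\beta_2\theta_2+\beta_2'\ell)^{-c-1/2},\qquad \beta_1,\beta_2>0,\quad\beta_1',\beta_2'\ge0 .
\]
Adding the two linear forms with weights $g_2/\beta_1$ and $g_1/\beta_2$ gives a positive multiple of $\ell$. Each of these functions is thus a positive multiple of $(\ell_1+\ell_2)^c(\ell_1\ell_2)^{-c-1/2}$, where $\ell_1,\ell_2$ are nonzero linear forms in $\theta$ with nonnegative coefficients. Finally, the formula for the absolute moments of a normal variable gives
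\[
\frac{(\ell_1+\ell_2)^c}{(\ell_1\ell_2)^{c+1/2}}=\frac{1}{\pi^{1/2}\,\Gamma(c+1/2)}\iint_{\mathbb R^2}|y+z|^{2c}\exp(-\ell_1y^2-\ell_2z^2)\,dy\,dz .
\]
The right side belongs to $\mathcal L$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lip}}

\begin{proof}
Part b) is trivial if $p<10$ or $N-p<7$, so we may assume $N-p\ge5$ throughout. Let $u_j=\nu_j^{1/2}(\eta_{j1},\ldots,\eta_{jp})^\T$. The vector $u=(u_1,u_2)$ has the density
\[
f(u)\propto\prod_j(1-|u_j|^2/\nu_j)_+^{(n_j-p-2)/2},
\]
which is continuously differentiable with compact support. Put $\phi_i=\phi(x_i)$, $s_{1i}=u_{1i}\cos\phi_i$ and $s_{2i}=u_{2i}\sin\phi_i$. Then $\delta=s_1+s_2$ in (\ref{eq:Q2}), and $Q(x)\le t$ if and only if $\lambda\le1$, where $\lambda$ is the largest eigenvalue of
\[
K=\delta\delta^\T/t+s_1s_1^\T/\nu_1+s_2s_2^\T/\nu_2 .
\]
The function $\lambda$ is homogeneous of degree two in $u$, and $\lambda\ge|\delta|^2/t$. Let $\psi$ be smooth and nonincreasing, equal to one on $[0,1]$ and zero on $[2,\infty)$. We bound the changes in $E\psi(\lambda)$ uniformly in $\psi$. The lemma then follows by letting $\psi$ decrease to the indicator of $[0,1]$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

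\emph{Moment bounds.} The ratio $|u_j|^2/(\nu_j-|u_j|^2)$ is distributed as $\chi^2_p/\chi^2_{n_j-p}$. Hence
\[
\Delta_j=\frac{(n_j-p-2)|u_j|^2}{\nu_j-|u_j|^2}-p
\]
has mean zero and variance $2p(n_j-2)/(n_j-p-4)\le10N^2\varepsilon^2$. Note also that $N\varepsilon\ge1$. Differentiating $f$ gives
\begin{equation}\label{eq:score}
\nabla_{u_j}\log f=-\Big(1+\frac{\Delta_j-1}{\nu_j}\Big)u_j,\qquad u^\T\nabla\log f=-2p-\Delta_1-\Delta_2 .
\end{equation}
The even moments of each $u_{ji}$ are at most those of a standard normal variable, so $\||u|\|_8\le Cp^{1/2}$. We also have
\begin{equation}\label{eq:neg}
\||\delta|^{-1}\|_4\le Cp^{-1/2}\qquad(p\ge10).
\end{equation}
To see this, let $q=\lfloor p/2\rfloor\ge5$. After exchanging the samples if necessary, there are $q$ indices with $x_i\ge1/2$. The corresponding coordinates of $u_1$ have a joint density bounded by
\[
\frac{\Gamma(n_1/2)}{\Gamma\{(n_1-q)/2\}(\pi\nu_1)^{q/2}}\le\Big(\frac{n_1}{2\pi\nu_1}\Big)^{q/2}\le\pi^{-q/2}.
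\]
Those of $\delta$ therefore have a density bounded by $(2/\pi)^{q/2}\le1$. The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. Thus $\pr(2\pi e|\delta|^2\le qy)\le y^{5/2}$ for $0<y\le1$, which proves (\ref{eq:neg}).

\emph{A radial inequality.} Let $h(u)\ge0$ be square integrable and homogeneous of degree $d\in\{0,2\}$. Integrating by parts along each ray from the origin and using (\ref{eq:score}), we obtain
\begin{equation}\label{eq:radial}
E\{\lambda|\psi'(\lambda)|h\}=\tfrac12E\{\psi(\lambda)h\,(d-\Delta_1-\Delta_2)\}\le CN\varepsilon\|h\|_2 .
\end{equation}
This uses only that $\lambda$ is nonnegative and homogeneous of degree two. Since $\psi'$ vanishes on $[0,1]$, the same bound holds for $E\{|\psi'(\lambda)|h\}$.

\emph{Part a).} Fix $i$, and put $r=(u_{1i}^2+u_{2i}^2)^{1/2}$. Increase $\phi_i$ by $\tau$, and change variables in $E\psi(\lambda)$ by rotating $(u_{1i},u_{2i})$ through the same angle. This leaves $\delta$ unchanged. A dot will denote the right derivative at $\tau=0$. By (\ref{eq:score}) and dominated convergence, the right derivative of $E\psi(\lambda)$ in $\phi_i$ is
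\begin{equation}\label{eq:deriv}
E\Big\{\psi(\lambda)u_{1i}u_{2i}\Big(\frac{\Delta_1-1}{\nu_1}-\frac{\Delta_2-1}{\nu_2}\Big)\Big\}+E\{\psi'(\lambda)\dot\lambda\}.
\end{equation}
By the Cauchy--Schwarz inequality, the first term is at most $C\varepsilon$ in absolute value.

For the second term, only the $i$th coordinates of $s_1$ and $s_2$ move, with
\[
\dot s_{2i}=-\dot s_{1i}=u_{1i}\sin\phi_i+u_{2i}\cos\phi_i,\qquad|\dot s_{2i}|\le r .
\]
We have $\dot\lambda=w^\T\dot Kw$ for some unit eigenvector $w$ of $K$ with eigenvalue $\lambda$. Therefore
\[
|\dot\lambda|\le2r|w_i|\sum_j\frac{|w^\T s_j|}{\nu_j},\qquad
\sum_j\frac{|w^\T s_j|}{\nu_j}\le\min\Big\{\frac{2^{1/2}|u|}{\nu},\Big(\frac{2\lambda}{\nu}\Big)^{1/2}\Big\}.
\]
Moreover, $\lambda w_i^2\le K_{ii}\le\delta_i^2/t+r^2/\nu$ and $\lambda\ge|\delta|^2/t$, so $|w_i|\le|\delta_i|/|\delta|+r/(\nu\lambda)^{1/2}$. Combining these bounds gives
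\[
|\dot\lambda|\le h:=\frac{3r}{\nu}\Big(\frac{|u||\delta_i|}{|\delta|}+r\Big),
\]
where $h$ is homogeneous of degree two. We claim that $\|h\|_2\le C/\nu$. For $p<10$, use $|\delta_i|\le|\delta|$. For $p\ge10$, use $|\delta_i|\le r$, H\"older's inequality and (\ref{eq:neg}):
\[
\big\|r^2|u|/|\delta|\big\|_2\le\|r^2\|_8\,\||u|\|_8\,\||\delta|^{-1}\|_4\le C .
\]
By (\ref{eq:radial}), the second term of (\ref{eq:deriv}) is also at most $C\varepsilon$ in absolute value. Since $E\psi(\lambda)$ is Lipschitz in the angles, changing them one at a time proves a).

\emph{Part b).} Assume $p\ge10$ and $N-p\ge7$, and work in dimension $p+2$ with coordinates $0,\ldots,p+1$ and roots $(1,x,0)$. This changes $\varepsilon$ by a bounded factor. Let $\lambda_1$ be the largest eigenvalue of the new matrix $K$. Let $\lambda_0$ and $\delta$ refer to the original $p$ coordinates, and put $r^2=u_{1,0}^2+u_{2,p+1}^2$.

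Enlarging a positive semidefinite matrix to a positive semidefinite matrix of higher order increases its largest eigenvalue by at most the sum of the new diagonal entries. Hence
\[
0\le\lambda_1-\lambda_0\le\frac{r^2}{t}+\frac{r^2}{\nu}\le\lambda_0\frac{r^2}{|\delta|^2}+\frac{r^2}{\nu}.
\]
The functions $r^2/|\delta|^2$ and $r^2/\nu$ are homogeneous of degrees zero and two. The tail bound proving (\ref{eq:neg}) also gives $\||\delta|^{-2}\|_{9/4}\le C/p$. By H\"older's inequality with exponents $18$ and $9/4$, it follows that $\|r^2/|\delta|^2\|_2\le C/p$. Clearly $\|r^2/\nu\|_2\le C/p$ as well.

For $0\le\tau\le1$, the function $\lambda_\tau=\lambda_0+\tau(\lambda_1-\lambda_0)$ is homogeneous of degree two and at least $\lambda_0$. Two applications of (\ref{eq:radial}) give
\[
\Big|\frac{d}{d\tau}E\psi(\lambda_\tau)\Big|\le\frac{CN\varepsilon}{p}=C\Big(\frac1p+\frac1{N-p}\Big)^{1/2}.
\]
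Integrating over $\tau$ proves b).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett(1936)]{bartlett}
\textsc{Bartlett, M. S.} (1936). The information available in small samples. \textit{Proceedings of the Cambridge Philosophical Society} \textbf{32}, 560--566.

\bibitem[Berger \& Boos(1994)]{bb}
\textsc{Berger, R. L.} \& \textsc{Boos, D. D.} (1994). P values maximized over a confidence set for the nuisance parameter. \textit{Journal of the American Statistical Association} \textbf{89}, 1012--1016.

\bibitem[Chen \& Qin(2010)]{cq}
\textsc{Chen, S. X.} \& \textsc{Qin, Y.-L.} (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \textit{The Annals of Statistics} \textbf{38}, 808--835.

\bibitem[Craig(1991)]{craig}
\textsc{Craig, J. W.} (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \textit{Proceedings of IEEE MILCOM '91}, 571--575.

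\bibitem[Eaton \& Olshen(1972)]{eo}
\textsc{Eaton, M. L.} \& \textsc{Olshen, R. A.} (1972). Random quotients and the Behrens--Fisher problem. \textit{The Annals of Mathematical Statistics} \textbf{43}, 1852--1860.

\bibitem[Hsu(1938)]{hsu}
\textsc{Hsu, P. L.} (1938). Contribution to the theory of ``Student's'' $t$-test as applied to the problem of two samples. \textit{Statistical Research Memoirs} \textbf{2}, 1--24.

\bibitem[James(1954)]{james}
\textsc{James, G. S.} (1954). Tests of linear hypotheses in univariate and multivariate analysis when the ratios of the population variances are unknown. \textit{Biometrika} \textbf{41}, 19--43.

\bibitem[Johansen(1980)]{johansen}
\textsc{Johansen, S.} (1980). The Welch--James approximation to the distribution of the residual sum of squares in a weighted linear regression. \textit{Biometrika} \textbf{67}, 85--92.

\bibitem[Krishnamoorthy \& Yu(2004)]{ky}
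\textsc{Krishnamoorthy, K.} \& \textsc{Yu, J.} (2004). Modified Nel and Van der Merwe test for the multivariate Behrens--Fisher problem. \textit{Statistics \& Probability Letters} \textbf{66}, 161--169.

\bibitem[Langsrud(2005)]{langsrud}
\textsc{Langsrud, \O.} (2005). Rotation tests. \textit{Statistics and Computing} \textbf{15}, 53--60.

\bibitem[Linnik(1968)]{linnik}
\textsc{Linnik, Yu. V.} (1968). \textit{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

\bibitem[Mickey \& Brown(1966)]{mickey}
\textsc{Mickey, M. R.} \& \textsc{Brown, M. B.} (1966). Bounds on the distribution functions of the Behrens--Fisher statistic. \textit{The Annals of Mathematical Statistics} \textbf{37}, 639--642.

\bibitem[Qiu \& Zhang(2017)]{qz}
\textsc{Qiu, Y.} \& \textsc{Zhang, L.} (2017). Finite-sample bounds for the multivariate Behrens--Fisher distribution with proportional covariances. arXiv:1712.10099.

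\bibitem[Roy(1958)]{roy}
\textsc{Roy, J.} (1958). Step-down procedure in multivariate analysis. \textit{The Annals of Mathematical Statistics} \textbf{29}, 1177--1187.

\bibitem[Scheff\'e(1943)]{scheffe}
\textsc{Scheff\'e, H.} (1943). On solutions of the Behrens--Fisher problem, based on the $t$-distribution. \textit{The Annals of Mathematical Statistics} \textbf{14}, 35--44.

\bibitem[Taraldsen(2026)]{taraldsen}
\textsc{Taraldsen, G.} (2026). Validity of the Behrens--Fisher solution. arXiv:2611.06987.

\bibitem[Wang \& Xu(2021)]{wx}
\textsc{Wang, R.} \& \textsc{Xu, W.} (2021). An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. arXiv:2108.01860.

\bibitem[Wang \& Liu(2026)]{wangliu}
\textsc{Wang, X.} \& \textsc{Liu, C.} (2026). Revisiting the Behrens--Fisher problem: validity-first optimality. arXiv:2606.07847.

\bibitem[Welch(1947)]{welch}
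\textsc{Welch, B. L.} (1947). The generalization of `Student's' problem when several different population variances are involved. \textit{Biometrika} \textbf{34}, 28--35.

\bibitem[Yao(1965)]{yao}
\textsc{Yao, Y.} (1965). An approximate degrees of freedom solution to the multivariate Behrens--Fisher problem. \textit{Biometrika} \textbf{52}, 139--147.

\end{thebibliography}
\end{document}
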